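\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks[1]

\begin{document}

\title{Exact asymptotics for realized variance at exit times from path-dependent grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study realized variance at the exit times from a grid which may be irregular and may be chosen with knowledge of the entire path. For every real semimartingale it converges almost surely to the quadratic variation, uniformly over all grids of vanishing mesh. If the absolute jumps are summable to the power $4/3$, the largest error over all grids of mesh at most $\eps$, divided by $\sqrt\eps$, converges almost surely to a universal multiple of $\int\sqrt{L_t^x}\,dx$, where $L$ is the local time. The power $4/3$ cannot be raised. For jumps summable to a power $r\in(4/3,2]$ the largest error is $o(\eps^{2/r-1})$, and no better bound holds for all such processes.
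\end{abstract}

\section{Introduction}

Realized variance is the basic estimator for the quadratic variation $[X,X]$ of a semimartingale $X$, and its accuracy depends on how the observation times are generated. Equidistant times are covered by \cite{jacod}. For continuous paths and times which depend on $X$, central limit theorems are given in \cite{fukasawa} and \cite{li}.

The prototype of an endogenous scheme records $X$ whenever it reaches a new point of a grid $G\subset\R$; see \cite{fr}. Let $RV^G_t$ denote the resulting realized variance. Jumps were brought into this setting by \cite{vz}. For $G=\eps\Z$ and a process with deterministic characteristics, continuous positive volatility $\sigma$ and finitely many jump times $S_p$, they obtain the stable convergence
\begin{equation}\label{vzclt}
\eps^{-1}\big(RV^{G}_t-[X,X]_t\big)\ \longrightarrow\ \sqrt{\tfrac23}\int_0^t\sigma_s\,dW'_s+2\sum_{S_p\le t}\Delta X_{S_p}\,\eta_p ,
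\end{equation}
where $W'$ is an independent Brownian motion and the $\eta_p$ are i.i.d.\ on $[-1,1]$. They point to irregular grids, random characteristics and infinitely many jumps as the situations not reached by their proof.

In these results the times are endogenous, but the grid is not. Once the grid is calibrated on the same path, the exit times cease to be stopping times, and even consistency is in doubt. Along anticipating partitions the squared increments of a Brownian motion can be made to converge to essentially any increasing function; see \cite{dos}.

A theorem of \cite{clpt} shows that exit times are special: outside a single null set, the realized variance of a Brownian path converges to $t$ along every sequence of grids with vanishing mesh. \cite{lemieux} extended this to semimartingales with absolutely summable jumps, and \cite{das} give an analogue for fractional Brownian motion with Hurst index below $1/2$. For Brownian motion, the uniform rate in L\'evy's downcrossing theorem due to \cite{khosh} yields an error of order at most $\sqrt{\eps\log(1/\eps)}$ for all grids of mesh $\eps$. For arbitrary jumps, the results of \cite{loch} and \cite{lops} concern crossing numbers integrated over the level, which do not control a worst grid. We are not aware of a uniform theorem for general semimartingales, nor of the exact size of the worst error even for Brownian motion.

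This work settles both questions. First, uniform convergence holds for every real semimartingale. Second, if $\sum|\Delta X_s|^{4/3}<\infty$, then
\[
\eps^{-1/2}\sup_{G:\ \mathrm{mesh}\le\eps}\big(RV^G_t-[X,X]_t\big)\ \longrightarrow\ \kappa\int_\R\sqrt{L^x_t}\,dx\qquad\text{almost surely},
\]
with a universal constant $\kappa\in(0,\infty)$. No assumption on drift, volatility or jump times is needed. Third, the power $4/3$ is critical, and we determine the optimal uniform rate for each larger power. The proofs use no formula for the law of an exit time, which is the obstacle named by \cite{vz}.

Section \ref{sec2} fixes the notation, recalls what happens for a fixed grid and explains the exponents heuristically. The theorems are stated and discussed in Section \ref{sec3}, and they are proved in Section \ref{sec4}.

\section{The standard case: Grids fixed in advance}\label{sec2}

Let $X$ be a real semimartingale on a filtered probability space satisfying the usual conditions, and fix $T>0$. We write $X^c$ for the continuous martingale part and $C=[X^c,X^c]$, so that $[X,X]_t=C_t+\sum_{s\le t}\Delta X_s^2$. The local time $L$ satisfies
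\[
\int_0^t f(X_s)\,dC_s=\int_\R f(x)L_t^x\,dx
\]
for all Borel functions $f\ge0$. We set $V_r=\sum_{s\le T}|\Delta X_s|^r$. Note that $V_2$ is always finite.

A \emph{grid} is a locally finite set $G\subset\R$ which is unbounded in both directions. Its \emph{cells} are the components of $\R\setminus G$, and its \emph{mesh} $|G|$ is the supremum of their lengths. Cells may be arbitrarily short. For $y\in\R$ define the open interval
\[
A_y=\big(\max\{g\in G:g<y\},\ \min\{g\in G:g>y\}\big).
\]
The first observation time is $0$, and the successor of an observation time $\tau$ is
\[
\inf\{t>\tau: X_t\notin A_{X_\tau}\}.
\]
This is the scheme of \cite{vz}, written with open intervals so that for continuous paths it gives the hitting times of \cite{fr}. With infinitely many jumps the times may accumulate. An accumulation point then counts as an observation time too, and the rule is restarted there. The observation times thus form a closed, well-ordered set. Let $\widehat X_t$ be the value of $X$ at the last observation time in $[0,t]$, and set
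\[
RV^G_t=\sum_{0<s\le t}(\Delta\widehat X_s)^2,\qquad R^G_t=RV^G_t-[X,X]_t .
\]
These quantities are defined path by path, for all grids at once.

Suppose that $G$ is deterministic with $|G|\le\eps$ and, for simplicity, that the times do not accumulate. Integration by parts gives
\begin{equation}\label{ibp}
R^G_t=2\int_0^t(X_{s-}-\widehat X_{s-})\,dX_s-(X_t-\widehat X_t)^2 .
\end{equation}
The integrand is predictable and bounded by $\eps$. Hence $R_t^G=O_\PP(\eps)$, in line with \eqref{vzclt}.

The following heuristic indicates what changes when $G$ is chosen with hindsight. A cell of length $\eps$ near $x$ contributes to \eqref{ibp} a centred term of size $\eps^{3/2}\sqrt{L^x_t}$. For a fixed grid these terms, about $\eps^{-1}$ in number, largely cancel. If the grid points are moved so as to favour positive terms, they add up to a multiple of $\sqrt\eps\int\sqrt{L^x_t}\,dx$ instead.

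Jumps offer a second gain. If a jump of size $h$ starts very close to a grid point, a tiny shift of that point decides whether the observation is made before or after the jump. This changes $RV^G$ by about $\eps h$. There are about $\eps^{-2}$ observations, and a finite $V_r$ allows for a jump of size $\eps^{2/r}$ at each of them. The total gain is of order $\eps^{2/r-1}$, which exceeds $\sqrt\eps$ exactly when $r>4/3$.

\section{The fully endogenous case: Grids chosen from the path}\label{sec3}

In each statement below there is one null set for all grids. The results therefore apply to every rule by which a grid may be selected from the path.

\begin{theorem}\label{thm1}
For every real semimartingale $X$, almost surely
\[
\lim_{\eps\to0}\ \sup_{|G|\le\eps}\ \sup_{t\le T}\,|R^G_t|=0 .
\]
\end{theorem}

To describe the exact rate, let $\Xi$ be a centred Gaussian field, indexed by bounded open intervals, with
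\begin{equation}\label{cov}
\E[\Xi(I)\Xi(I')]=\tfrac23\,|I\cap I'|^3 .
\end{equation}
Such a field is obtained by evaluating a white noise on $\R^3$ at the cubes $I^3$. For an integer $m\ge1$, let $\Pi_m$ be the finite set of partitions of $[0,m]$ into intervals of length at most one with end points in $m^{-1}\Z$. Put
\[
\kappa_m=\frac1m\,\E\Big[\max_{P\in\Pi_m}\sum_{I\in P}\Xi(I)\Big].
\]
The following theorem is our main result.

\begin{theorem}\label{thm2}
The limit $\kappa=\lim_{i\to\infty}\kappa_{2^i}$ exists in $(0,\infty)$. If $X$ is a real semimartingale with $V_{4/3}<\infty$ almost surely, then almost surely, uniformly in $t\le T$,
\[
\lim_{\eps\to0}\eps^{-1/2}\sup_{|G|\le\eps}R^G_t=-\lim_{\eps\to0}\eps^{-1/2}\inf_{|G|\le\eps}R^G_t=\kappa\int_\R\sqrt{L^x_t}\,dx .
\]
\end{theorem}

Beyond the power $4/3$ the jumps can dominate, even for It\^o martingales with bounded characteristics.

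\begin{theorem}\label{thm3}
Let $4/3<r\le2$.
\begin{itemize}
\item[(i)] If $V_r<\infty$ almost surely, then $\sup_{|G|\le\eps}\sup_{t\le T}|R^G_t|=o(\eps^{2/r-1})$ almost surely.
\item[(ii)] Let $\varphi$ be a positive function with $\varphi(\eps)=o(\eps^{2/r-1})$. There is a martingale
\[
X_t=\int_0^t\sigma_s\,dW_s+\int_0^t\!\int_\R\delta(s,z)\,(\mu-\nu)(ds,dz),
\]
where $\sigma_s\in\{0,1\}$, $|\delta(s,z)|\le|z|$ and $\mu$ is a Poisson random measure with intensity $\nu=ds\otimes F(dz)$ and $\int|z|^rF(dz)=1$, such that almost surely
\[
\limsup_{\eps\to0}\ \varphi(\eps)^{-1}\sup_{|G|\le\eps}\ \sup_{t\le T}|R^G_t|=\infty .
\]
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(i)] In \eqref{vzclt} the jumps and the continuous part contribute at the same order. In Theorem \ref{thm2} there is no jump term. Moreover, the limit is not a function of $C_t$: it depends on how $C_t$ is spread over the state space.
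\item[(ii)] The limit can be estimated from the data. The number $N^I_t$ of crossings of a cell $I$ is a function of the observed values. By Lemma \ref{local} and dominated convergence, for fixed $t$ the statistic $\Theta^G_t=\sum_I|I|^{3/2}(N_t^I)^{1/2}$ converges almost surely to $\int\sqrt{L_t^x}\,dx$, uniformly over grids. Let $V_{4/3}<\infty$ and $C_t>0$. If $\kappa'>\kappa$, the intervals
\[
RV^G_t\pm\kappa'\sqrt{|G|}\;\Theta^G_t
\]
then contain $[X,X]_t$ simultaneously for all sufficiently fine grids. This fails if $\kappa'<\kappa$.
\item[(iii)] Theorem \ref{thm3}(ii) with $r=2$ shows that no rate is possible in Theorem \ref{thm1}. With $\varphi(\eps)=\sqrt\eps$ it shows that Theorem \ref{thm2} becomes false if $4/3$ is replaced by any larger power.
\item[(iv)] We know no closed form for $\kappa$. Also, the volatility in Theorem \ref{thm3}(ii) vanishes at times. We do not know whether Theorem \ref{thm2} extends beyond $4/3$ in smaller classes, such as L\'evy processes with a Gaussian part. \qed
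\end{itemize}
\end{remark}

\section{Appendix: Proofs of the theorems}\label{sec4}

We write $\|H\|=\sup_{t\le T}|H_t|$ and $d_s=|\Delta X_s|$, and $H\cdot X$ is the stochastic integral. The letter $K$ denotes a deterministic constant which may change from line to line. It never depends on the grid or on the scale.

We first localize, with $r=2$ in the case of Theorem \ref{thm1}. Write $X=X_0+M'+B'$, where $M'$ is a local martingale with bounded jumps and $B'$ has finite variation. Stop $X$ strictly before the first time at which $|X|+[X,X]+[M',M']+\int|dB'|+\sum d_s^r$ exceeds a large constant, and replace it by zero if this time is zero. The new process agrees with $X$ on $[0,T]$ with probability close to one. It is the sum of a square integrable martingale and a process with bounded total variation. Since our claims are pathwise, we may therefore assume that
\begin{equation}\label{SH}
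\|X\|+[X,X]_T+V_r\le K,\qquad X=X_0+X^c+x*(\mu^X-\nu^X)+B,\qquad \E\!\int_0^T\!|dB|\le K .
\end{equation}
Here $\mu^X$ is the jump measure and $\nu^X$ its compensator; see Corollary II.2.38 in \cite{js}.

\subsection*{Reduction to crossing numbers}

Let $I=(a,b)$ be a bounded open interval. Set $e^I_t=b$ if there is an $s\le t$ with $X_s\ge b$ and $X>a$ on $[s,t]$, and set $e^I_t=a$ otherwise. The adapted step process $e^I$ switches to $b$ as soon as $X\ge b$, and to $a$ as soon as $X\le a$. Let $N^I_t$ be the number of its switches in $(0,t]$. With $\phi_I(x)=(x\vee a)\wedge b$, put
\[
U^I_t=\phi_I(X_t)-e^I_t,\qquad \xi^I_t=|I|^2N^I_t-\int_IL^x_t\,dx .
\]
We have $|U^I_t|\le|I|1_I(X_t)$ and $|U^I_{t-}|\le|I|1_{\bar I}(X_{t-})$. For a grid $G$ we sum over its cells and set
\[
Q^G=\sum_I|I|^2N^I,\qquad \xi^G=\sum_I\xi^I=Q^G-C .
\]

Two facts are used throughout. The first is immediate:
\begin{equation}\label{mono}
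N^I_t\le N^{I'}_t+1\quad\text{whenever } I'\subset I .
\end{equation}
The second is
\begin{equation}\label{Lambda}
\Lambda:=\sup_{|I|\le1}|I|\,N^I_T<\infty\quad\text{almost surely.}
\end{equation}
For Brownian motion, \eqref{Lambda} follows from the theorem of \cite{clpt}, see also \cite{khosh}: almost surely, $2\eps$ times the number of upcrossings of $(x,x+\eps)$ converges to the local time, uniformly in $x$ and on compact time sets. By \cite{monroe}, the semimartingale $X-X_0$ has the law of a Brownian motion time-changed by an increasing family of finite stopping times. A time change creates no new crossings, so \eqref{Lambda} holds in general. This transfer is the one used by \cite{barlow}. In particular, $Q^G_T\le K\Lambda$ whenever $|G|\le1$.

\begin{lemma}\label{reduce}
If $1<r\le2$ and $V_r<\infty$, then $\sup_{|G|\le\eps}\|R^G-\xi^G\|=o(\eps^{2/r-1})$ almost surely.
\end{lemma}

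\noindent\textbf{Proof.} Let $|G|\le\eps\le1$. We have $R^G_t-\xi^G_t=RV^G_t-Q^G_t-\sum_{s\le t}d_s^2$, and we bound the jumps of this process.

If $e^I_t$ is the right end point of a cell $I$, the same is true for all lower cells. Hence there is a unique $Y_t\in G$ such that $e^I_t$ is the right end point precisely for the cells below $Y_t$. The step process $Y$ jumps exactly when $X_t\notin A_{Y_{t-}}$. It then moves to the grid point between $Y_{t-}$ and $X_t$ which is closest to $X_t$, and $\Delta Q^G_t$ is the sum of the squared lengths of the cells passed. Since $X_t\in A_{Y_t}$, we have $A_{X_t}\subset A_{Y_t}$. Thus $Y$ and $Q^G$ jump at observation times only. At all other times $d_s\le2\eps$.

Set $v=\widehat X-Y$, so that $|v|\le\eps$. We claim that $|v_\tau|\le d_\tau$ at every observation time $\tau>0$. Suppose that $\tau$ has a predecessor $\rho$ and that, say, $X_\tau\ge g:=\sup A_{X_\rho}$. Then $Y_{\tau-}\le g$, and so $X_{\tau-}\le g\le Y_\tau\le X_\tau$. If $\tau$ is an accumulation point, the bound just proved gives $v_{\tau-}=0$, that is, $X_{\tau-}=Y_{\tau-}$. Again $Y_\tau$ lies between $X_{\tau-}$ and $X_\tau$, and the claim follows.

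Now fix an observation time $\tau>0$ and write $d=d_\tau$. If $Y$ does not jump, then $d\le2\eps$, $\Delta Q_\tau^G=0$ and $\Delta\widehat X_\tau=v_\tau-v_{\tau-}$. In this case we set $l_\tau=0$. If $Y$ jumps, say upwards, let $l_\tau$ be the length of the first cell passed and put $w=X_\tau-Y_{\tau-}-l_\tau\ge0$. Then
\[
d-2\eps\le w\le d,\qquad \Delta\widehat X_\tau=l_\tau+w-v_{\tau-},\qquad 0\le\Delta Q^G_\tau-l_\tau^2\le w(w\wedge\eps).
\]
Also $d^2-w^2\le4d(d\wedge\eps)$ and $|wv_{\tau-}|\le d(d\wedge\eps)+v_{\tau-}^2$. In both cases we obtain
\[
\big|(\Delta\widehat X_\tau)^2-\Delta Q^G_\tau-d^2\big|\le 2l_\tau(d+|v_{\tau-}|)+K\big(d(d\wedge\eps)+v_{\tau-}^2\big).
\]
Here $|v_{\tau-}|$ is at most $\eps$ if the predecessor $\rho(\tau)$ is zero, at most $d_{\rho(\tau)}\wedge\eps$ if it is positive, and zero if there is none. With $d_{\rho(\tau)}=0$ in the first and last case,
\[
\|R^G-\xi^G\|\le K\eps^2+K\sum_{s\le T}d_s(d_s\wedge\eps)+2\sum_{\tau\le T}l_\tau\,(d_\tau+d_{\rho(\tau)}).
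\]
By dominated convergence the first sum is $o(\eps^{2-r})$, and $2-r\ge 2/r-1$. Each jump occurs at most twice in the second sum, and $\sum l_\tau^2\le K\Lambda$. For every $\gamma>0$, H\"older's inequality bounds this sum by
\[
2\eps\sum_{s\le T} d_s1_{\{d_s>\gamma\}}+K\eps^{2/r-1}\Lambda^{1-1/r}\Big(\sum_{s\le T} d_s^r1_{\{d_s\le\gamma\}}\Big)^{1/r}.
\]
Divide by $\eps^{2/r-1}$, let $\eps\to0$ and then $\gamma\to0$. \qed

\medskip
The next identity is a relative of the Tanaka formula for crossing numbers in \cite{elk}. For a compact interval $J$, with $\phi_J$ defined as above, we put
\[
w^J_s=|\phi_J(X_s)-\phi_J(X_{s-})|+d_s1_J(X_{s-}).
\]
As a function of $J$, this is a measure of total mass $2d_s$.

\begin{lemma}\label{itolem}
Let $p\in\{2,3,4\}$, and write $U=U^I$. Then
\begin{equation}\label{ito}
U_t^p-U_0^p+\sum_{s\le t}(\Delta e^I_s)^p=p\int_0^tU_{s-}^{p-1}dX_s+\binom p2\int_0^tU_s^{p-2}1_I(X_s)\,dC_s+\sum_{s\le t}j^{I,p}_s ,
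\end{equation}
where, for every compact interval $J\supset I$ and every $h>0$,
\begin{equation}\label{jbound}
\sum_{s\le T}|j^{I,p}_s|\le K|J|^{p-2}\Big(|J|\,h\,N^I_T+\sum_{s\le T}w^J_s\big(|J|1_{\{d_s>h\}}+d_s1_{\{d_s\le h\}}\big)\Big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Between consecutive switches, apply the Meyer--It\^o formula to $((x-a)\vee0)^p$ if $e^I=a$, and to $((x-b)\wedge0)^p$ if $e^I=b$. This gives \eqref{ito} with
\[
j^{I,p}_s=(\phi_I(X_s)-e^I_{s-})^p-U_{s-}^p-pU_{s-}^{p-1}\Delta X_s .
\]
We always have $|j_s^{I,p}|\le K|J|^{p-1}w^J_s$. Since $w_s^J\le 2d_s$, this covers the jumps larger than $h$ and the switches with $d_s\le h$. If $s$ is not a switch, then $|j^{I,p}_s|\le K|J|^{p-2}d_sw^J_s$. For $X_{s-}\in J$ this is Taylor's formula. For $X_{s-}\notin J$ we have $U_{s-}=0$ and $j_s^{I,p}=(\phi_I(X_s)-\phi_I(X_{s-}))^p$. \qed

\subsection*{Proof of Theorem \ref{thm1}}

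\begin{lemma}\label{local}
Fix $t\le T$. Almost surely, for Lebesgue almost every $x$, we have $|I|N^I_t\to L^x_t$ as $|I|\to0$ with $x\in I$. In particular, $L^x_T\le\Lambda$ for almost every $x$.
\end{lemma}

\noindent\textbf{Proof.} We first take $I=x+2^{-n}I_0$, where $I_0$ is a fixed interval with rational end points. By \eqref{ito} with $p=2$ and \eqref{jbound} with $J=\bar I$ and $h=\gamma|I|$, $0<\gamma<1$,
\begin{equation}\label{loc1}
\frac{|\xi^I_t|}{|I|}\le|I|+\frac{2|(U^I_-\cdot X)_t|}{|I|}+K\gamma\Lambda+\frac K{\gamma|I|}\sum_{s\le T}w_s^{\bar I}\,(d_s\wedge|I|).
\end{equation}
We use versions of the integrals which are jointly measurable in $x$. Let $M$ be the martingale part in \eqref{SH}. Then
\[
\E\int_\R|I|^{-2}(U^I_-\cdot M)_t^2\,dx\le|I|\,\E[M,M]_T ,
\]
which is summable in $n$. So $|I|^{-1}(U^I_-\cdot M)_t\to0$ for almost all $(\omega,x)$. Further, $|I|^{-1}|(U^I_-\cdot B)_t|\le\int1_{\bar I}(X_{s-})|dB_s|\to0$ for all but countably many $x$.

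Consider the last term of \eqref{loc1}. Each summand tends to zero unless $x=X_{s-}$. The summands outside a finite set $S$ of times contribute at most $K\gamma^{-1}\varrho(\bar I)/|I|$, where $\varrho$ is a measure of mass $2\sum_{s\notin S}d_s^2$. By Lebesgue's differentiation theorem, $\varrho(\bar I)/|I|$ converges almost everywhere to a function whose integral is at most this mass. As $S$ is arbitrary, the last term tends to zero for almost every $x$.

Letting $\gamma\to0$, and applying Lebesgue's theorem also to $L_t$, we get $|I|N^I_t\to L^x_t$ for almost all $(\omega,x)$, simultaneously for all $I_0$. Any interval containing $x$ can be written as $x+2^{-n}(a,b)$ with $1\le b-a<2$ and $-2<a<0<b<2$. Along a subsequence $a$ and $b$ converge. Comparison with slightly smaller and slightly larger rational intervals by \eqref{mono} then gives the claim. \qed

\medskip
Fix a path for which \eqref{Lambda} holds and Lemma \ref{local} holds for $T$ and all rational $t$. Let $(G_n)$ be any sequence of grids with $|G_n|\to0$, and let $I_n(x)$ be the cell of $G_n$ containing $x$. Then
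\[
Q^{G_n}_t=\int_\R|I_n(x)|\,N^{I_n(x)}_t\,dx\ \longrightarrow\ \int_\R L^x_t\,dx=C_t ,
\]
because the integrands are bounded by $\Lambda$ and vanish outside a bounded set. The convergence is uniform in $t$, as $Q^{G_n}$ is increasing and $C$ is continuous. Hence $\sup_{|G|\le\eps}\|\xi^G\|\to0$, and Lemma \ref{reduce} with $r=2$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm3}(i)}

The case $r=2$ is Theorem \ref{thm1}. The estimates which follow are also needed for Theorem \ref{thm2}, so we let $4/3\le r<2$ and set $\alpha=2/r-1\in(0,1/2]$. From now on $\eta=2^{-n}$, and the symbols $o$ and $O$ refer to almost sure bounds as $n\to\infty$.

Fix a power of two $m\ge2$, on which $K$ may depend, and define the blocks $J_k=[k\eta,(k+m)\eta]$. By \eqref{SH}, only a deterministic set of at most $K/\eta$ blocks is relevant, and sums over $k$ run over this set. Let $\cI_k$ be the set of all open intervals in $J_k$ of length at least $\eta/m$. Let $\cD_k$ be the finite set of open intervals in $J_k$ with end points in $\eta^2\Z$ and length at least $\eta/(2m)$.

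Rounding $I\in\cI_k$ inwards and outwards gives, for large $n$, intervals $I^-\subset I\subset I^+$ in $\cD_k$. By \eqref{mono} and \eqref{Lambda},
\begin{equation}\label{sandwich}
\xi^{I^+}-K(1+\Lambda)\eta^2\le\xi^I\le\xi^{I^-}+K(1+\Lambda)\eta^2 .
\end{equation}

We also need a maximal inequality. If $Z$ is a local martingale with $Z_0=0$ and $\lambda|\Delta Z|\le1$, then $\exp(\pm\lambda Z-\lambda^2\la Z\ra)$ are supermartingales; see Lemma 26.19 in \cite{kal}. Hence $\PP(\|Z\|>\lambda\la Z\ra_T+y/\lambda)\le2e^{-y}$. Consider countably many families of such martingales, where the $q$-th has parameter $\lambda_q$ and at most $e^{y_q}$ members, and $\sum_qe^{-y_q}<\infty$. By the Borel--Cantelli lemma, almost surely for all but finitely many $q$,
\begin{equation}\label{expo}
\|Z\|\le\lambda_q\la Z\ra_T+2y_q/\lambda_q\quad\text{for every $Z$ in the $q$-th family.}
\end{equation}

Finally, set $Z^I=2U^I_-\cdot X^c$ and $\bar L^I_t=|I|^{-1}\int_IL^x_t\,dx$.

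\begin{lemma}\label{lin}
We have
\begin{equation}\label{lin1}
\sum_k\max_{I\in\cD_k}\|\xi^I-Z^I\|=o(\eta^\alpha),\qquad \sum_k\max_{I\in\cD_k}\|Z^I\|=O(n\eta^{1/2}).
\end{equation}
If $r=4/3$, then moreover
\begin{equation}\label{lin2}
\sum_k\ \max_{I,I'\in\cD_k,\ I'\subset I}\big\|\la Z^I,Z^{I'}\ra-\tfrac23|I'|^3\bar L^I\big\|=O(n\eta^{5/2}).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Fix $\gamma\in(0,1)$ and put $h=\gamma\eta^{2/r}=\gamma\eta^{1+\alpha}$. Write $X=X_0+X^c+M^h+B^h$ with $M^h=(x1_{\{|x|\le h\}})*(\mu^X-\nu^X)$, so that $|\Delta M^h|\le2h$. Define
\[
b(\eta)=\eta\int_0^T|dB^h|+\eta\sum_{s\le T}d_s1_{\{d_s>h\}}+\sum_{s\le T}d_s^21_{\{d_s\le h\}}+\la M^h\ra_T .
\]
By \eqref{SH} and $h^{2-r}\le\eta^{2\alpha}$,
\[
\E\, b(\eta)\le K\eta+K\eta^{2\alpha}+3\eta\,\E\sum_{s\le T}d_s1_{\{d_s>h\}} .
\]
For every $d>0$, a geometric series gives $\sum_n\eta^{1-\alpha}d\,1_{\{d>h\}}\le K\gamma^{1-r}d^r$. Thus $\sum_n\eta^{-\alpha}\E\, b(\eta)<\infty$, and so $b(\eta)=o(\eta^\alpha)$.

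The blocks have bounded overlap, so that $\sum_kw_s^{J_k}\le Kd_s$. From \eqref{jbound} and \eqref{Lambda} we get
\[
\sum_k\max_{I\in\cD_k}\sum_{s\le T}|j^{I,p}_s|\le K\eta^{p-2}\big(\gamma\Lambda\eta^\alpha+b(\eta)\big).
\]
The left-hand side does not depend on $\gamma$. Therefore
\begin{equation}\label{jsum}
\sum_k\max_{I\in\cD_k}\sum_{s\le T}|j^{I,p}_s|=o(\eta^{p-2+\alpha}).
\end{equation}

Next, let $\cH_k$ consist of the processes $U^I_-$, $\eta^{-2}(U^I_-)^3$ and $\eta^{-2}(e^{I'}_--e^I_-)(U^{I'}_-)^2$ with $I,I'\in\cD_k$. They satisfy $|H|\le K\eta1_{J_k}(X_-)$, and there are at most $K\eta^{-5}$ of them altogether. Apply \eqref{expo} with $y=Kn$, first to the $H\cdot X^c$ with $\lambda=\eta^{-3/2}$. Then apply it to the $H\cdot M^h$ with $\lambda=\eta^{-2}$, which is allowed for large $n$ because $h=o(\eta)$. We obtain
\begin{equation}\label{Hsum}
\begin{aligned}
\sum_k\max_{H\in\cH_k}\|H\cdot X^c\|&\le K\eta^{1/2}(C_T+n)=O(n\eta^{1/2}),\\
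\sum_k\max_{H\in\cH_k}\|H\cdot(M^h+B^h)\|&\le Kb(\eta)+Kn\eta=o(\eta^\alpha).
\end{aligned}
\end{equation}
Now \eqref{lin1} follows from \eqref{ito} with $p=2$, together with \eqref{jsum} and \eqref{Hsum}.

Let $r=4/3$ and $I'\subset I$. We write $\approx$ for equality up to a term whose norm, maximized over $\cD_k$ and summed over $k$, is $O(n\eta^{5/2})$. By \eqref{jsum} and \eqref{Hsum}, identity \eqref{ito} for $I'$ with $p=4$ gives
\begin{equation}\label{p4}
6\int(U^{I'})^2\,dC\approx|I'|^4N^{I'} .
\end{equation}
Put $\theta=e^{I'}-e^I$. This step process jumps only at times where $U^{I'}=0$, so $\int\theta_-\,d(U^{I'})^3$ is the increment of $\theta(U^{I'})^3$ and is bounded by $K\eta^4$. Integrating $\theta_-$ against \eqref{ito} for $I'$ with $p=3$, we get
\begin{equation}\label{p3}
3\int\theta\,U^{I'}dC\approx|I'|^2\sum_s\theta_{s-}\Delta e^{I'}_s .
\end{equation}
To evaluate the sum, put the origin at the midpoint of $I'$. At each switch of $e^{I'}$ we have $e^{I'}_{s-}\Delta e^{I'}_s=-|I'|^2/2$. At each switch of $e^I$ we have $e^{I'}_s\Delta e^I_s=|I'||I|/2$. Summation by parts in $\sum e^I_{s-}\Delta e^{I'}_s$ yields
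\[
\Big|\sum_{s\le t}\theta_{s-}\Delta e^{I'}_s-\tfrac12|I'|\big(|I|N^I_t-|I'|N_t^{I'}\big)\Big|\le K\eta^2 .
\]
Since $U^I=U^{I'}+\theta$ when $X\in I'$, we conclude from \eqref{p4} and \eqref{p3} that
\[
\la Z^I,Z^{I'}\ra=4\int(U^{I'})^2dC+4\int\theta\,U^{I'}dC\approx\tfrac23|I'|^3|I|N^I .
\]
Finally, $|I|N^I=\bar L^I+\xi^I/|I|$, so \eqref{lin1} gives \eqref{lin2}. \qed

\medskip
Let $D(\eta)$ be the supremum of $\sum_I|\xi^I_t|$ over all $t\le T$ and all families of disjoint open intervals of length at most $\eta$. Take $m=2$. Within such a family, at most two intervals with length in $(\eta/2,\eta]$ have their left end point in $[k\eta,(k+1)\eta)$, and these belong to $\cI_k$. Sorting the intervals by length, we find
\begin{equation}\label{scales}
D(\eta)\le2\sum_{i\ge0}D_0(2^{-i}\eta),\qquad\text{where}\quad D_0(\eta)=\sup_{t\le T}\sum_k\sup_{I\in\cI_k}|\xi^I_t| .
\end{equation}
If $r>4/3$, then $\alpha<1/2$, and \eqref{sandwich} and \eqref{lin1} give $D_0(\eta)=o(\eta^\alpha)$. Hence $\sup_{|G|\le\eta}\|\xi^G\|\le D(\eta)=o(\eta^\alpha)$. Monotonicity in the mesh and Lemma \ref{reduce} complete the proof. \qed

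\subsection*{Proof of Theorem \ref{thm2}}

Let $r=4/3$. We first remove the factor $n$ from \eqref{lin1} by chaining with control of the brackets, as in the entropy methods of \cite{nish}. Let $\pi_i$ denote rounding down to the lattice $2^{-i}\eta\Z$. It acts on grids, and on intervals through their end points. It preserves upper and lower bounds on lengths, provided that these bounds are multiples of $2^{-i}\eta$.

\begin{lemma}\label{chain}
Almost surely $D(\eta)=O(\eta^{1/2})$, and
\[
\omega_i:=\limsup_{n\to\infty}\ \eta^{-1/2}\sup_{|G|\le\eta}\|\xi^G-\xi^{\pi_iG}\|\ \longrightarrow\ 0\qquad\text{as } i\to\infty .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $m=2^{i_0}$ and $i_0\le i\le n$. Let $\cP_{k,i}$ be the set of pairs $I,I'\in\cD_k$ with end points in $2^{-i}\eta\Z$ such that corresponding end points differ by at most $2^{-i}\eta$. It has at most $K4^i$ elements. If $I'\subset I$ is such a pair, \eqref{lin2} approximates $\la Z^I-Z^{I'}\ra$ by
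\[
\tfrac23\big(|I|^3-|I'|^3\big)\bar L^I+\tfrac23|I'|^3\big(\bar L^{I'}-\bar L^I\big)\le K\Lambda2^{-i}\eta^3 ,
\]
where we have used $L\le\Lambda$. For a general pair, compare both intervals with the smallest interval containing them. Uniformly in $i$, this gives
\begin{equation}\label{br}
\sum_k\max_{\cP_{k,i}}\la Z^I-Z^{I'}\ra_T\le K\Lambda2^{-i}\eta^2+O(n\eta^{5/2}).
\end{equation}

For each $(n,i)$, consider the family of all martingales $\sum_k\pm(Z^{I_k}-Z^{I_k'})$. Here $k$ runs through one residue class modulo $m$, the signs are arbitrary and $(I_k,I'_k)\in\cP_{k,i}$. The family has at most $e^{Ki/\eta}$ members. The blocks in a residue class have disjoint interiors, so the brackets of the summands add up. Apply \eqref{expo} with $y=Ki/\eta$ and $\lambda=2^{i/4}\eta^{-3/2}$. By \eqref{br}, for all large $n$ and all $i_0\le i\le n$,
\begin{equation}\label{link}
\sup_{t\le T}\sum_k\max_{\cP_{k,i}}|Z^I_t-Z^{I'}_t|\le K(1+\Lambda)\,i\,2^{-i/4}\eta^{1/2}+O(n\eta^{3/4}).
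\end{equation}

For $I\in\cI_k$ and $i>i_0$, the pair $(\pi_iI,\pi_{i-1}I)$ belongs to $\cP_{k,i}$, and $(I^\pm,\pi_nI)$ belongs to $\cP_{k,n}$. Sum \eqref{link} over the levels, and use \eqref{sandwich} and the first part of \eqref{lin1}. For fixed $i\ge i_0$ we obtain
\begin{equation}\label{modulus}
\limsup_{n\to\infty}\ \eta^{-1/2}\sup_{t\le T}\sum_k\sup_{I\in\cI_k}|\xi^I_t-\xi^{\pi_iI}_t|\le K(1+\Lambda)\,i\,2^{-i/4}.
\end{equation}

Each block contains a bounded number of intervals $\pi_{i_0}I$, and $\la Z^I\ra_T\le K\Lambda\eta^3$ for each of them. The argument for \eqref{link}, with single intervals instead of pairs, gives $\sup_t\sum_k\max_I|Z_t^{\pi_{i_0}I}|=O(\eta^{1/2})$. Together with \eqref{lin1} and \eqref{modulus}, this shows that $D_0(\eta)=O(\eta^{1/2})$. By \eqref{scales}, $\Lambda':=\limsup\eta^{-1/2}D(\eta)$ is finite.

Now let $|G|\le\eta$ and $i\ge i_0$. The cells of $\pi_iG$ are the nonempty $\pi_iI$, where $I$ is a cell of $G$. The cells shorter than $\eta/m$ and their images contribute at most $2D(\eta/m)$ to $|\xi^G-\xi^{\pi_iG}|$. Of the other cells, at most $m$ have their left end point in $[k\eta,(k+1)\eta)$, and they belong to $\cI_k$. Therefore
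\[
\omega_i\le2\Lambda'm^{-1/2}+K(1+\Lambda)\,i\,2^{-i/4},
\]
where $K$ depends on $m$ but not on $i$. Let $i\to\infty$ and then $m\to\infty$. \qed

\medskip
The second ingredient is a law of large numbers over the blocks. Set
\[
S_k(t)=\max_{P\in\Pi_m}\sum_{I\in P}\xi_t^{\eta(k+I)} .
\]

\begin{lemma}\label{lln}
Almost surely, $m^{-1}\eta^{-1/2}\sum_kS_k(t)\to\kappa_m\int\sqrt{L^x_t}\,dx$, uniformly in $t\le T$.
\end{lemma}

\noindent\textbf{Proof.} Let $I$ range over the finitely many open intervals in $[0,m]$ with end points in $m^{-1}\Z$. Define the vector martingales $\zeta_k=(\eta^{-3/2}Z^{\eta(k+I)})_I$, and write $\zeta(x)=\zeta_{\lfloor x/\eta\rfloor}$. They vanish for $x$ outside a fixed bounded interval $\mathcal R$. The function $f(z)=\max_{P\in\Pi_m}\sum_{I\in P}z_I$ is Lipschitz and positively homogeneous. By \eqref{lin1} it suffices to show that, uniformly in $t$,
\begin{equation}\label{goal}
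\int_{\mathcal R}f(\zeta_t(x))\,dx\ \longrightarrow\ \E[f(\Xi)]\int\sqrt{L^x_t}\,dx .
\end{equation}

We begin with the brackets. For disjoint intervals $\la Z^I,Z^{I'}\ra=0$, and nested intervals are covered by \eqref{lin2}. Otherwise let $I=(a,b)$ and $I'=(a',b')$ with $a<a'<b<b'$, and put $I''=(a',b)$. Then $e^{I''}=b$ implies $e^I=b$, and $e^{I''}=a'$ implies $e^{I'}=a'$. It follows that $(U^I-U^{I''})(U^{I'}-U^{I''})=0$, and so
\[
\la Z^I,Z^{I'}\ra=\la Z^I,Z^{I''}\ra+\la Z^{I'},Z^{I''}\ra-\la Z^{I''}\ra .
\]
The set $\{L_t:t\le T\}$ is compact in $L^1(\R)$, since $\int|L^x_t-L^x_s|\,dx=|C_t-C_s|$. Hence the local averages $\bar L_t$ converge to $L_t$ in $L^1(\R)$, uniformly in $t$. Let $q(u)$ be the variance of $u^\top\Xi$. By \eqref{lin2} and \eqref{cov},
\begin{equation}\label{brconv}
\sup_{t\le T}\int_{\mathcal R}\big|\la u^\top\zeta(x)\ra_t-q(u)L^x_t\big|\,dx\ \longrightarrow\ 0 .
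\end{equation}

We have $\operatorname{tr}\la\zeta_k\ra_T\le K\Lambda$. Stop each $\zeta_k$ when the trace of its bracket reaches an integer $c$. This changes nothing on $\{K\Lambda<c\}$, and it is enough to prove \eqref{goal} on that event. For a rational vector $u$, let $M_k$ be either of the martingales
\[
|\zeta_k|^2-\operatorname{tr}\la\zeta_k\ra\qquad\text{and}\qquad \exp\big(\mathrm i\,u^\top\zeta_k+\tfrac12\la u^\top\zeta_k\ra\big)-1 .
\]
These start at zero and are bounded in $L^2$, uniformly in $k$ and $\eta$. Moreover, $M_k$ and $M_{k'}$ are orthogonal if $|k-k'|\ge m$. For a bounded deterministic function $g$, Doob's inequality shows that $\|\int_{\mathcal R}g(x)M_{\lfloor x/\eta\rfloor}\,dx\|$ has second moment at most a constant times $\eta$. This is summable in $n$, so almost surely
\begin{equation}\label{weak}
\Big\|\int_{\mathcal R}g(x)\,M_{\lfloor x/\eta\rfloor}\,dx\Big\|\ \longrightarrow\ 0 .
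\end{equation}
The first choice of $M_k$, with $g=1$, gives
\begin{equation}\label{ui}
\sup_n\ \sup_{t\le T}\int_{\mathcal R}|\zeta_t(x)|^2\,dx<\infty .
\end{equation}

For the second choice the $M_k$ are uniformly bounded. Applying \eqref{weak} to a countable dense set of functions, we see that almost surely it holds uniformly over $g$ in any compact subset of $L^1(\mathcal R)$. We may thus take the random functions $g(x)=\exp(-q(u)L^x_t/2)$, $t\le T$. Combined with \eqref{brconv}, this yields
\[
\sup_{t\le T}\Big|\int_{\mathcal R}e^{\mathrm i\,u^\top\zeta_t(x)}\,dx-\int_{\mathcal R}e^{-q(u)L^x_t/2}\,dx\Big|\ \longrightarrow\ 0\qquad\text{for all rational } u .
\]

Fix a path with these properties and let $t_n\to t$. By \eqref{ui}, the images of Lebesgue measure on $\mathcal R$ under $\zeta_{t_n}$ are tight. By the last display they converge weakly to the mixture over $x\in\mathcal R$ of the laws of $\sqrt{L^x_t}\,\Xi$. Again by \eqref{ui}, $f$ is uniformly integrable with respect to them. This proves \eqref{goal} along $t_n$. Since the limit is continuous in $t$, the convergence is uniform. \qed

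\medskip
We can now finish the proof of Theorem \ref{thm2}. Let $m=2^i$ and $\Sigma_\eps(t)=\sup_{|G|\le\eps}\xi^G_t$. For each residue $l$ modulo $m$, the optimal partitions of the blocks $J_k$ with $k\equiv l$ combine to a grid of mesh at most $\eta$. Averaging over $l$ gives $\Sigma_\eta\ge m^{-1}\sum_kS_k$.

Conversely, let $|G|\le\eta$ and put $G_l=\pi_iG\cup\eta(l+m\Z)$. Then $\xi^{G_l}\le\sum_{k\equiv l}S_k$. A cell of $\pi_iG$ contains at most one point of $\eta\Z$, so it is split for at most one $l$. Hence $\sum_{l=0}^{m-1}|\xi^{G_l}-\xi^{\pi_iG}|\le2D(\eta)$, and
\[
\xi^G\le\frac1m\sum_kS_k+\frac{2D(\eta)}m+\|\xi^G-\xi^{\pi_iG}\| .
\]
Lemmas \ref{chain} and \ref{lln} now give
\begin{equation}\label{final}
\limsup_{n\to\infty}\ \sup_{t\le T}\Big|\eta^{-1/2}\Sigma_\eta(t)-\kappa_{2^i}\int\sqrt{L^x_t}\,dx\Big|\le2^{1-i}\Lambda'+\omega_i ,
\end{equation}
and the right-hand side tends to zero as $i\to\infty$.

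Applied to a stopped Brownian motion, \eqref{final} shows that $(\kappa_{2^i})$ is a Cauchy sequence. Concatenation of partitions gives $\kappa_{2m}\ge\kappa_m$. Also $\kappa_2>0$, because the maximum defining it is taken over centred Gaussian variables which are not all equal. Indeed, $\Xi((0,1))-\Xi((0,\frac12))-\Xi((\frac12,1))$ has variance $1/2$. Thus $\kappa\in(0,\infty)$, and $\eps^{-1/2}\Sigma_\eps(t)\to\kappa\int\sqrt{L^x_t}\,dx$ uniformly in $t$ along $\eps=2^{-n}$.

The process $X/c$ has local time $c^{-1}L^{cx}_t$. Applying the result to it, we get the same limit along $\eps=c2^{-n}$ for every rational $c\in[1,2]$. Since $\Sigma_\eps$ is monotone in $\eps$, the limit holds as $\eps\to0$ without restriction. The same argument applies to $-\xi$, because $-\Xi$ has the law of $\Xi$. Finally, Lemma \ref{reduce} replaces $\xi^G$ by $R^G$. \qed

\subsection*{Proof of Theorem \ref{thm3}(ii)}

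The grid points are found by a binary search, an idea familiar from lower bounds for the online learning of thresholds; see \cite{little}.

We first describe one stage of the construction, started without loss of generality from $0$. Given $a\in(0,1)$ and a small $\eps$, put
\[
h=\eps^{2/r}/100,\qquad\gamma=\eps^4,\qquad N=\lceil a\eps^{-2}\rceil .
\]
Each site $k\in\Z$ has the window $[k\eps-\gamma,k\eps+\gamma]$ and a candidate interval, which initially is the whole window. The current site is initially $0$. The stage consists of $N$ steps of the following kind.
\begin{itemize}
\item[(a)] $X$ moves as a Brownian motion until it hits the midpoint of the candidate interval of one of the two neighbouring sites. That site becomes the current one.
\item[(b)] $X$ rests for an exponential time and then jumps by $\pm h$, with equal probabilities.
\item[(c)] The candidate interval of the current site is replaced by its upper third if the jump is positive, and by its lower third otherwise.
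\end{itemize}
At the end, let $g_k$ be the midpoint of the candidate interval of site $k$. The grid $G=\{g_k\}$ has mesh at most $2\eps$. By (c), every jump made at site $k$ passes strictly over $g_k$. Such a jump causes an observation unless $\widehat X=g_k$. So after the jump, $\widehat X$ is within $h+\gamma$ of $k\eps$.

Call the stage regular if in no step the path enters a neighbouring window and then returns to the current one. By the gambler's ruin formula, this fails with probability at most $2N\gamma/\eps$, which tends to zero with $\eps$. For a step $i\ge2$, let $T_i$ be the duration of (a). Let $\chi_i$ indicate that the jump has the same direction as the change of site. Let $\beta_i$ indicate that the path enters a neighbouring window before it has covered the current one. Conditionally on the past,
\[
\E\chi_i=\tfrac12,\qquad\E\beta_i\le2h/\eps,\qquad\E T_i\le(\eps+\gamma)^2,\qquad\E T_i^2\le K\eps^4 .
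\]

Suppose that the stage is regular and that step $i$ leads from $k$ to $k+1$; the other direction is symmetric. The first passage of $g_{k+1}$ in this step is an observation time. If $\chi_i=0$, it occurs continuously during (a). If $\chi_i=1$, it occurs by the jump. The previous observed value is $g_k$ if $\beta_i=0$, and it is within $h+\gamma$ of $k\eps$ in any case. The observed increment is therefore at least $\eps+h(\chi_i-\beta_i)-2\gamma$. Since $[X,X]$ grows by $T_i+h^2$, the error $R^G$ grows during the step by at least
\[
\psi_i=\eps^2+2\eps h(\chi_i-\beta_i)-4\eps\gamma-T_i-h^2 .
\]
For small $\eps$, the conditional mean of $\psi_i$ is at least $\eps h-5h^2-7\eps\gamma\ge0.9\,\eps h$, and its conditional variance is at most $K\eps^4$. So the martingale part of $\sum\psi_i$ is $O_\PP(\eps)$, and the first step costs $O_\PP(\eps^2)$. Both are negligible compared with $N\eps h$. With probability tending to one as $\eps\to0$, the stage therefore increases $R^G$ by at least
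\begin{equation}\label{gain}
N\eps h/2\ge a\,\eps^{2/r-1}/200 ,
\end{equation}
whatever the path was before the stage.

Now divide $[0,T)$ into consecutive slots of lengths $2^{-n}T$, $n\ge1$. In the $n$-th slot run a stage with $a_n=8^{-n}$ and $\eps=\eps_n$, in which the waiting times have rate $2^{-n}h_n^{-r}$. Keep $X$ constant once the stage is complete, and abort the stage if the slot ends first. Choose $\eps_n\downarrow0$ so fast that $\eps_n^2\le a_n$, that \eqref{gain} fails with probability at most $2^{-n}$, and that $\varphi(2\eps_n)\le n^{-1}a_n\eps_n^{2/r-1}$. The resulting martingale has the required form, with
\[
F=\sum_{n\ge1}2^{-n}h_n^{-r}F_n,
\]
where $F_n$ is the uniform law on $\{-h_n,h_n\}$.

The expected duration of the $n$-th stage is at most $K2^na_n=K4^{-n}$, so it is aborted with probability at most $K2^{-n}$. By the Borel--Cantelli lemma and \eqref{gain}, almost surely for all large $n$,
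\[
\sup_{|G|\le2\eps_n}\|R^G\|\ge a_n\eps_n^{2/r-1}/400\ge n\,\varphi(2\eps_n)/400 .
\]
This proves the claim. \qed

\end{document}
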